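# The Price of Adapting to Changing Noise in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic gradient method should trust accurate gradients and discount noisy ones, usually without being told which are which. The SGDOL algorithm in Zhuang's dissertation adapts to an unknown, constant noise level by drawing two independent gradients per round. For constant noise, one gradient is known to be enough. We ask what the extra gradients buy when the noise distribution changes arbitrarily from round to round.

Suppose each round supplies $k$ gradients, whose noise has a finite moment of order $\alpha\in(1,2]$ and is spread over $p$ effective dimensions. Let $T$ be the number of rounds, and let $n=L\Delta/\epsilon^2$ be the noiseless complexity. We determine the price of not knowing the noise levels for all $k$, $p$ and $\alpha$, up to logarithmic factors.

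1. We give an algorithm that loses a factor $(T/n)^\gamma$ against one that is told every noise level. The exponent $\gamma$ is an explicit function of $m=(k-1)p$ and $\alpha$, with phase transitions at $m=1$, $\alpha$, $\alpha/(\alpha-1)$ and $\alpha^2/(\alpha-1)$.
2. We prove a matching lower bound for all randomized algorithms, in every phase.
3. We show that the same exponent is optimal under the Polyak–Łojasiewicz (PL) condition, with the condition number in place of $n$.

## 1 Introduction

Training a machine learning model usually means solving
$$\min_{x\in\mathbb R^d}F(x)$$
from noisy gradients, for a non-convex $F$. We look for an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$.

**Assumption 1.1.** $F$ is $L$-smooth, has a finite infimum $F^*$, and satisfies $F(0)-F^*\le\Delta$.

With exact gradients, the task takes on the order of $n:=L\Delta/\epsilon^2$ steps. We assume $n\ge1$.

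### 1.1 Black-box Oracles with Changing Noise

In round $t=1,\dots,T$, the algorithm picks a point $x_t$. The oracle then picks a distribution, which may depend on $x_t$, on the past and on its own randomness. It returns $k$ independent samples $g_t^1,\dots,g_t^k$ from this distribution. After the last round the algorithm outputs $x_{T+1}$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything up to and including the oracle's choice.

**Assumption 1.2.** For a fixed $\alpha\in(1,2]$, we have $\mathbb E_t g_t^1=\nabla F(x_t)$ and
$$\sigma_t:=\big(\mathbb E_t\|g_t^1-\nabla F(x_t)\|^\alpha\big)^{1/\alpha}<\infty .$$

**Assumption 1.3.** For fixed $p>0$ and $K\ge1$, and for all $y\in\mathbb R^d$ and $u>0$,
$$\mathbb P_t\big[\|g_t^1-y\|<u\sigma_t\big]\le(Ku)^p .$$

The levels $\sigma_t$ need not be bounded or vary slowly, and the noise need not be symmetric.

The number $p$ is an effective dimension. For Gaussian noise with covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma\ge p\|\Sigma\|$, we have
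$$\mathbb E e^{-\theta\|g-y\|^2}\le\det(I+2\theta\Sigma)^{-1/2}\le(1+2\theta\operatorname{tr}\Sigma/p)^{-p/2},$$
so Markov's inequality gives Assumption 1.3. The assumption survives the addition of any independent noise of comparable size, including skewed or heavy-tailed noise.

Let $q=\alpha/(\alpha-1)$. We measure the quality of the oracle by its *effective horizon*
$$N_T=\sum_{t=1}^T\min\{1,(\epsilon/\sigma_t)^q\}.$$
A statement $N_T\ge N$ will mean that this holds almost surely, whatever points are queried.

For a known constant noise level, $N_T\gtrsim n$ is the familiar optimal complexity (Ghadimi and Lan, 2013; Arjevani et al., 2023; Zhang et al., 2020; Liu and Zhou, 2025). We will see that it remains sufficient, up to logarithms, for any sequence of noise levels that is revealed to the algorithm.

### 1.2 Adaptive Algorithms and Their Price

SGDOL (Zhuang et al., 2019; Zhuang, 2022, Chapter 2) uses this oracle with $k=2$. A changing variance is part of its motivation, but the dissertation analyzes a constant one. In that case AdaGrad step sizes already adapt with $k=1$ (Li and Orabona, 2019; Ward et al., 2019), so the second gradient appears only as a cost.

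Later work treats changing noise with additional information. Zhang et al. (2022) track noise levels of bounded total variation. Ji and Lan (2026) estimate local variances from auxiliary batches. Condat and Richtárik (2026) design step sizes for a given sequence of variances. We ask:

> *With $k$ gradients per round and no information about the noise levels, how large must the effective horizon be?*

Let $m=(k-1)p$. Up to powers of $\ln T$, the answer is $n\,(T/n)^\gamma$, where
$$
\gamma=\begin{cases}
1, & 0\le m\le1,\\
1/m, & 1\le m\le\alpha,\\
1-m/(\alpha q), & \alpha\le m\le q,\\
q/m-1/\alpha, & q\le m\le\alpha q,\\
0, & m\ge\alpha q.
\end{cases}\tag{1.1}
$$
The middle phase has positive length only for heavy-tailed noise. Here are some values.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\gamma$ for $\alpha=2$ | 1 | 1 | 1/2 | 1/6 | 0 | 0 |
| $\gamma$ for $\alpha=3/2$ | 1 | 1 | 5/9 | 1/3 | 1/12 | 0 |

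With one gradient, $m=0$ for every $p$, and the price is as large as it can be. With the two gradients of SGDOL, $m=p$. Once the noise has $\alpha q$ effective dimensions, the second gradient therefore lowers the price from $T/n$ to a polylogarithm.

The closest work in statistics concerns estimating a common mean from sources with unknown variances. Cochran (1937) and Carroll and Cline (1988) analyze weights estimated from replicates, which need more than four degrees of freedom to behave well. This is the classical counterpart of the value $\alpha q=4$ at $\alpha=2$. Rates for Gaussian sources are studied by Chierichetti et al. (2014), Liang and Yuan (2020), Compton and Valiant (2024), and Han et al. (2026). In our setting the shape of the noise is also unknown and changing, so discarding large samples creates bias. To our knowledge, the exponents (1.1) do not appear in this literature.

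### 1.3 Structure of the Paper

Section 2 presents the algorithm and its analysis. Section 3 proves the lower bound. Section 4 carries both results over to the PL condition, and Section 5 concludes.

### 1.4 Notations

Norms are Euclidean unless marked otherwise, and $e_j$ is the $j$th basis vector. We write $\operatorname{clip}(y)=y/\max\{1,\|y\|\}$. Inequalities between measures hold setwise. The positive constants $c,C$ depend only on $k,p,K,\alpha$ and may change from line to line. We often use the identities $1/\alpha+1/q=1$ and $\alpha/q=\alpha-1$.

## 2 Adaptation to Changing Noise

Since $N_T\le T$, there is nothing to prove when $\gamma=1$. In this section we assume $m\ge1$, and we replace $m$ by $\alpha q$ if it is larger.

### 2.1 Gradient Descent with Independently Weighted Samples

We use $k-1$ gradients of each round to decide how much to trust the remaining one. Fix $T\ge2$ and $\delta\in(0,1/2)$, and let
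$$\Lambda=(C_0\ln(T/\delta))^{q-1}$$
for a sufficiently large constant $C_0$. For a number of rounds $H$, let $U=H^{1/q}$. For $u\ge1$, define
$$W_1(u)=\frac1{\Lambda^2H^\gamma u^q},\qquad W_2(u)=\frac{(U/u)^{m/\alpha}}{\Lambda H},$$
$$W(u)=\big(W_1(u)+\mathbf 1\{m>\alpha\}W_2(u)\big)\,\mathbf 1\{u\le2kU\}.$$
The function $W$ is nonincreasing, and $W\le1$ because $m/\alpha\le q$.

**Algorithm 2.1: Estimate$(x,r)$.** For $H=1,2,4,\dots$, make a fresh *attempt* of at most $H$ rounds at the point $x$. In each round:

1. Set $R_t=\max\{1,\|g_t^2\|/r,\dots,\|g_t^k\|/r\}$ and $w_t=W(R_t)$.
2. Set $Y_t=\operatorname{clip}(w_tg_t^1/r)$.
3. If $\sum w_s\ge\Lambda$, return $\hat g=(r/\Lambda)\sum Y_s$. Both sums run over the current attempt.

**Algorithm 2.2.** Start from $x=0$ and $r=\sqrt{2L\Delta}$. While $r>\epsilon$:

1. Compute $\hat g=\text{Estimate}(x,r)$.
2. If $\|\hat g\|\ge3r/8$, set $x\leftarrow x-\hat g/(2L)$ and $r\leftarrow2r$. Otherwise set $r\leftarrow r/2$.

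Output $x$ when the loop ends or the rounds run out.

**Theorem 2.1.** *Under Assumptions 1.1–1.3, suppose that*
$$N_T\ge C\Lambda^4\,n\,(T/n)^\gamma .$$
*Then Algorithm 2.2 outputs an $\epsilon$-stationary point with probability at least $1-\delta$.*

**Choice of the weights.** The weight $w_t$ is independent of $g_t^1$, so only clipping creates bias. The term $W_1$ imitates the ideal weight, which is proportional to $\sigma_t^{-q}$. A very noisy round will occasionally look quiet, receive a large weight and be clipped. The term $W_2$ extracts enough extra signal from rounds of that noise level to pay for this bias.

**Known noise levels.** If $\sigma_t$ is revealed, take $R_t=1+\sigma_t/r$ and $m=\alpha q$. The two properties (2.1) below then hold trivially, and the analysis uses nothing else about the distribution of $R_t$. The theorem therefore holds with $\gamma=0$, even for $k=1$ and without Assumption 1.3.

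### 2.2 Convergence Analysis

We need two lemmas. For a round of an attempt with $H\le T$, put
$$S_t=1+\sigma_t/r,\qquad\bar w_t=\mathbb E_tw_t,\qquad\beta_t=\mathbb E_t\,\phi(w_tS_t),$$
where $\phi(y)=\min\{y,y^\alpha\}$.

**Lemma 2.2.** *If $\|\nabla F(x)\|\le r$, then*
$$\text{(a)}\quad S_t^{-q}\le C\Lambda^2H^\gamma\bar w_t+\frac1H,\qquad\qquad\text{(b)}\quad\beta_t\le\frac1{400}\Big(\bar w_t+\frac1H\Big).$$

*Proof of Lemma 2.2.* Drop the index $t$. We first claim that
$$\mathbb P[R<u]\le(2Ku/S)^m\quad(u\ge1),\qquad\mathbb P[R\le2kS]\ge1/2.\tag{2.1}$$
If $\sigma\ge r$, the first bound follows from Assumption 1.3 and independence. Otherwise its right-hand side exceeds one. Lowering $m$ preserves the bound, because probabilities are at most one. The second bound follows from $\mathbb E\|g^j\|^\alpha\le(rS)^\alpha$, Markov's inequality and a union bound.

Summing the first bound over the ranges $2^i\le R<2^{i+1}$, and combining the second with the monotonicity of $W$, gives
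$$\mathbb E\big[R^{-m}\mathbf 1\{R\le2kU\}\big]\le CS^{-m}\ln T,\qquad\bar w\ge\tfrac12W(2kS).\tag{2.2}$$

For (a), if $S>U$ then $S^{-q}<1/H$. If $S\le U$, then $\bar w\ge W_1(2kS)/2$, which gives the claim.

For (b), note that $\phi(y)\le y^a$ for every $a\in[1,\alpha]$, and that $\phi(y+y')\le4\phi(y)+4\phi(y')$. All expectations below are restricted to the event $R\le2kU$.

If $m\le\alpha$, take $a=m$. Since $\gamma m=1$ and $R^{-qm}\le R^{-m}$, (2.2) gives $\beta\le C\ln T/(\Lambda^2H)$.

Now let $m>\alpha$. Taking $a=\alpha$ and using $U^\alpha=H^{\alpha-1}$, we get
$$\mathbb E\,\phi(W_2(R)S)\le\frac{C\ln T}{\Lambda^\alpha H}\,(U/S)^{m-\alpha}.$$
If $m\le q$, then $W_1\le W_2$, so the same bound holds for $W_1$. If $m>q$, take $a=m/q$. Then $\gamma m/q=1-m/(\alpha q)$, and hence
$$\mathbb E\,\phi(W_1(R)S)\le\frac{C\ln T}{\Lambda^2H}\,(U/S)^{m/\alpha}.$$
Because $0<m-\alpha\le m/\alpha$, these bounds give
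$$\beta\le\frac{C\ln T}{\Lambda^\alpha H}\max\{1,(U/S)^{m/\alpha}\}.$$
When $S\le U$, (2.2) also gives $\bar w\ge c(U/S)^{m/\alpha}/(\Lambda H)$.

In every case, therefore, $\beta\le C\Lambda^{1-\alpha}(\ln T)(\bar w+1/H)$. Since $\Lambda^{\alpha-1}=C_0\ln(T/\delta)$, a large enough $C_0$ proves (b). ∎

We use the following Bernstein form of Pinelis (1994, Theorem 3.4). Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has total conditional variance at most $V$ almost surely. Then its norm ever reaches $y$ with probability at most $2\exp(-y^2/(2V+2ay/3))$.

**Lemma 2.3.** *Suppose an attempt starts with $r\ge\max\{\epsilon,\|\nabla F(x)\|\}$. With conditional probability at least $1-\delta/T$, its rounds contribute at most $C\Lambda^3H^\gamma$ to $N_T$, and any $\hat g$ it returns satisfies $\|\hat g-\nabla F(x)\|\le r/8$.*

*Proof of Lemma 2.3.* Both $(y-1)_+$ and $\min\{1,y^2\}$ are at most $\phi(y)$. Conditionally on $w_t$, the expectation of $\phi(w_t\|g_t^1\|/r)$ is at most $\phi(w_tS_t)$. Since $w_t$ and $g_t^1$ are independent under $\mathbb P_t$,
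$$\|\mathbb E_tY_t-\bar w_t\nabla F(x)/r\|\le\beta_t,\qquad\mathbb E_t\|Y_t\|^2\le\beta_t.$$

Stop all sums when the attempt ends or $\sum\bar w_t$ first reaches $2\Lambda$, whichever comes first. Then $\sum\bar w_t\le3\Lambda$, and Lemma 2.2(b) gives $\sum\beta_t\le\Lambda/100$.

The martingales $\sum(w_t-\bar w_t)$ and $\sum(Y_t-\mathbb E_tY_t)$ have increments of norm at most 2 and total conditional variance at most $3\Lambda$. Both stay within $\Lambda/100$ of zero, except with probability at most $4e^{-c\Lambda}\le\delta/T$.

On this event, $\sum\bar w_t\ge2\Lambda$ implies $\sum w_t\ge\Lambda$. The stopped sums therefore cover the whole attempt. Each round contributes at most $(2/S_t)^q$ to $N_T$, so Lemma 2.2(a) proves the first claim.

If the attempt returns, then $\sum w_t\in[\Lambda,\Lambda+1]$, so $|\sum\bar w_t-\Lambda|\le\Lambda/50$. Consequently,
$$\|\hat g-\nabla F(x)\|\le r\Big(\frac1{100}+\frac1{100}+\frac1{50}\Big)\le\frac r8.\qquad∎$$

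*Proof of Theorem 2.1.* There are at most $T$ attempts. With probability at least $1-\delta$, the conclusions of Lemma 2.3 hold for every attempt that meets its hypothesis. We work on this event.

We check that $\|\nabla F(x)\|\le r$ throughout. It holds initially by smoothness. If $\|\hat g\|<3r/8$, then $\|\nabla F(x)\|<r/2$. Otherwise the step changes the gradient by at most $\|\hat g\|/2\le9r/16$, so the new gradient has norm at most $2r$.

When a step is taken, $\langle\nabla F(x),\hat g\rangle\ge\frac23\|\hat g\|^2$. By smoothness, $F$ then decreases by at least
$$\Big(\frac13-\frac18\Big)\frac{\|\hat g\|^2}L\ge\frac{r^2}{35L}.\tag{2.3}$$
There are thus at most $35n$ steps. Before each call to Estimate, the number of halvings exceeds the number of steps by less than $\log_2\sqrt{2n}$. Hence there are at most $72n$ calls.

A call that lasts $T_i$ rounds makes at most $\Lambda$ attempts, each with $H\le T_i$. By concavity, all rounds used contribute at most
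$$C\Lambda^4\sum_iT_i^\gamma\le C\Lambda^4(72n)^{1-\gamma}T^\gamma$$
to $N_T$. If $N_T$ exceeds this, the loop ends before the rounds run out. The output then satisfies $\|\nabla F(x)\|\le r\le\epsilon$. ∎

### 2.3 Summary

Independent weights and clipping achieve the exponent (1.1). Setting the length of a step from a separate sample also appears in Yang et al. (2024) and Gaash et al. (2025), where it is used for relaxed smoothness. Estimating a mean by clipping norms follows Catoni and Giulini (2018). What determines the exponent here is the weight function $W$.

## 3 Limits of Adaptation to Changing Noise

We now show that (1.1) cannot be improved. After stating the result, we construct the noise in Section 3.1 and the objective in Section 3.2, and we combine them in Section 3.3.

**Theorem 3.1.** *For every $k\ge1$, $p>0$ and $\alpha\in(1,2]$, there are constants $K$ and $C$ with the following property. Let $T\ge n\ge C$. For every randomized algorithm, there are a function and an oracle satisfying Assumptions 1.1–1.3, in dimension at most $Cn\ln T$, such that*
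$$N_T\ge\frac{n\,(T/n)^\gamma}{(\ln T)^C}\qquad\text{and}\qquad\mathbb P\big[\|\nabla F(x_{T+1})\|>\epsilon\big]\ge\frac45.$$

The algorithm may know all of $L,\Delta,\epsilon,T,p,K$ and $\alpha$.

**Idea of the proof.** A distribution can hide its mean in outliers that are too rare to be seen, but then its noise level is large. Quiet rounds must keep their mean in view. We cancel what they reveal by mixing in noisier rounds that have the same mean and a suitable skew. Those rounds reveal something too, so the cancellation is repeated over many scales. At the end, the samples look as if every round had hidden its mean in rare outliers.

### 3.1 Hiding the Mean of Quiet Rounds

Fix an integer $b\ge2$. For $V\ge1$, let $B_V$ be the uniform law on the $2b$ points $\pm Ve_j\in\mathbb R^b$. For $z\in\mathbb R^b$, define the signed measure
$$O_V(z)=\sum_{j=1}^b\frac{z_j}{2bV}\big(\delta_{Ve_j}-\delta_{-Ve_j}\big).$$
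It is linear in $z$ and has first moment $z/b$. It gives zero mass to every sphere around the origin, and $|O_V(z)|\le(\|z\|_\infty/V)B_V$.

We say that a law of $Z$ on $\{\|Z\|\ge1\}$ has *scale* $s$ if
$$\mathbb E\|Z\|^\alpha\le2s^\alpha\qquad\text{and}\qquad\mathbb P[\|Z\|<u]\le(u/s)^p\quad\text{for all }u>0.$$
For $v\in\{-1,1\}^b$, a law is *$v$-admissible* if it has mean $v/b$ and has some scale. A *$v$-mixture* is a nonnegative combination, or integral, of products $P^{\otimes k}$ of $v$-admissible laws.

**Lemma 3.2.** *Let $2\le\rho\le e^b$. There are $\tau\ge1$, $\pi\in(0,1]$ and a probability measure $Q$ such that, for every $v$, some $v$-mixture $Q_v$ of total mass one has the following properties.*

*(a) $Q_v\le(1+Cb^{k+1}/\rho)\,Q$.*

*(b) The mixture gives weight at least $\pi$ to the law $B_\tau+O_\tau(v)$.*

*(c) $\pi\ge b^{-C}\rho^{-1/\alpha}$ and $\pi\tau^{-q}\ge b^{-C}\rho^{\gamma-1}$.*

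The proof repeatedly applies an identity that moves the dependence on $v$ from one radius to a larger one. Let $A=C_1b^k$, where $C_1\ge8$ is sufficiently large and depends only on $k$.

**Lemma 3.3.** *Let $\nu$ be a centered law of scale $s$. Suppose that $s\le s'\le V<V'$ and $(s')^\alpha(V')^{1-\alpha}\ge8$, and put*
$$\eta=A\,(s'/s)^m\,\frac{(V')^{\alpha-1}}{(s')^\alpha}.$$
*There is a random centered law $\nu'$ of scale $s'$, whose distribution does not depend on $v$, such that*
$$(\nu+O_{V'}(v))^{\otimes k}+\eta\,\mathbb E(\nu'+O_{V'}(v))^{\otimes k}-(\nu+O_V(v))^{\otimes k}\tag{3.1}$$
*is a $v$-mixture for every $v$.*

*Proof of Lemma 3.3.* Let $B$ be the law that gives weight $\frac12(s'/V)^\alpha$ to $B_V$, weight $\frac12(s'/V')^\alpha$ to $B_{V'}$, and the remaining weight to $B_{s'}$. Set
$$a_0=\tfrac12(s/s')^p,\qquad z_0=\tfrac18(s')^\alpha(V')^{1-\alpha}\ge1.$$
Draw $(a,z)$ uniformly from $[0,a_0]\times[-z_0,z_0]^b$, and let
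$$\nu'=\nu_{a,z}=a\nu+(1-a)B+O_{V'}(z)-O_V(z).$$

We have $(1-a)B\ge(2z_0/V)B_V+(2z_0/V')B_{V'}$. Hence $\nu'$ and $\nu'+O_{V'}(v)$ are probability measures, with means $0$ and $v/b$. Their $\alpha$th moments are at most $2(s')^\alpha$. For $u\le s'$, they give the event $\|Z\|<u$ mass at most $a_0(u/s)^p\le(u/s')^p$. Both therefore have scale $s'$.

The measure $\Phi(a,z)=(\nu_{a,z}+O_{V'}(v))^{\otimes k}$ is a polynomial of degree at most $k$ in $(a,z)$. Evaluating it outside the sampling box gives
$$\Phi(1,0)=(\nu+O_{V'}(v))^{\otimes k},\qquad\Phi(1,-v)=(\nu+O_V(v))^{\otimes k}.$$

Consider the functional $\mathcal L(P)=P(1,0)-P(1,-v)$ on polynomials of degree at most $k$. On a monomial in the variables $a/a_0$ and $z_j/z_0$, it vanishes unless some $z_j$ occurs. When one does occur, its absolute value is at most $a_0^{-(k-1)}/z_0$.

Products of Legendre polynomials in these variables give a basis $(P_i)$ that is orthonormal for the uniform law on the box. There are at most $(b+2)^k$ basis elements. Each has at most $k$ nonconstant factors. So both its supremum on the box and the sum of its absolute coefficients are bounded in terms of $k$.

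Set $\Gamma_v=\sum_i\mathcal L(P_i)P_i$. Then $\mathcal L(P)=\mathbb E[\Gamma_vP]$ for all $P$ of degree at most $k$, and on the box
$$|\Gamma_v|\le Cb^ka_0^{-(k-1)}/z_0\le\eta .$$
Expression (3.1) equals $\mathbb E[(\eta+\Gamma_v)\Phi]$, which is a $v$-mixture. ∎

*Proof of Lemma 3.2.* Choose exponents from the following table.

| Range of $m$ | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| $[0,1]$ | $0$ | $1$ | $0$ |
| $[1,\alpha]$ | $0$ | $1/m$ | $1/m-1$ |
| $[\alpha,q]$ | $0$ | $1/q$ | $-m/(\alpha q)$ |
| $[q,\alpha q]$ | $1/q-1/m$ | $1/q$ | $-1/\alpha$ |
| $[\alpha q,\infty)$ | $1/q$ | $1/q$ | $0$ |

In every row, $1/q\le\theta_2\le1$, $\theta_3\ge-1/\alpha$, $\theta_3-q\theta_1=\gamma-1$, and
$$\theta_3=\min\Big\{0,\ \theta_2-m(\theta_2-\theta_1),\ \theta_2-\frac1q-\frac{m(\theta_2-\theta_1)}\alpha\Big\}.$$
Define
$$\tau=4A\rho^{\theta_1},\quad J=\lceil(\theta_2-\theta_1)\log_2\rho\rceil,\quad U=2^J\tau,\quad U_0=\rho^{1/q},\quad\lambda=2^{Jm},$$
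$$\pi_0=\min\Big\{1,\ \frac U\lambda,\ \frac U{U_0\lambda^{1/\alpha}}\Big\},\qquad V_*=\max\{U,\rho\}.$$
Then $\pi_0\ge2^{-m}\rho^{\theta_3}$, $J+1\le Cb$ and $U\ge4AU_0$. The last inequality also gives
$$U^\alpha V_*^{1-\alpha}\ge4A.\tag{3.2}$$

We maintain a collection of *items*. An item consists of a weight $\omega$, a centered law $\nu$ with a specified scale, and a position $V$. Its contribution is the signed measure $\omega(\nu+O_V(v))^{\otimes k}$.

To *move* an item to $V'$ *using scale $s'$*, we change its position to $V'$ and add the family of laws $\nu'$ from Lemma 3.3. The new family has position $V'$ and total weight $\eta\omega$. Moves of families are defined by integration.

The items never depend on $v$, and every move adds a $v$-mixture to their total contribution. We start with one item, the *seed*, with weight $\pi_0$, law $B_\tau$, scale $\tau$ and position $\tau$.

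*Stage 1.* For $j=0,\dots,J-1$, move all items from $V=2^j\tau$ to $2V$ using scale $V$. This is allowed because $V\ge32$.

Let $X$ be the sum of $\text{weight}\times\text{scale}^{-m}$ over all items. Step $j$ creates weight at most $2AV^{m-1}X$, and it multiplies $X$ by at most $1+2A/V$. Since $\sum_j2A/(2^j\tau)\le1$, we always have $X\le3\pi_0\tau^{-m}$. The group of items created in step $j$ thus has scale $s_j=2^j\tau$ and weight at most
$$\bar\omega_j=6A\pi_0\,2^{jm}/s_j .$$

Both $\bar\omega_j$ and $\bar\omega_j^\alpha(U/s_j)^m$ are geometric sequences, so each is bounded by the larger of its values at $j=0$ and $j=J$. We have $\bar\omega_0\le2\pi_0$ and $\bar\omega_J\le6A\le2U/U_0$. Count the seed as a group of its own. Then each of the $J+1$ groups, with weight $\omega$ and scale $s$, satisfies
$$\omega\le6A,\qquad\omega^\alpha(U/s)^m\le(2U/U_0)^\alpha.\tag{3.3}$$

*Stage 2.* All groups are now at position $U$. For each group, let $V'=\omega\rho/(6A)$, which is at most $V_*$. If $V'>U$, move the group to $V'$ using scale $U$, as (3.2) allows. By (3.3), the weight created is at most
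$$A\,\omega^\alpha(U/s)^m(U_0/U)^\alpha\le4A.$$
Whether or not it was moved, each group now has $\text{weight}/\text{position}\le6A/\rho$.

*Stage 3.* Move the items created in Stage 2 to $V_*$ using scale $U$, unless they are already there. By (3.2), this at most doubles their weight. Finally, add an item of weight one at position $V_*$, with law $(1-1/V_*)B_U+B_{V_*}/V_*$. This law has scale $U$, and the contribution of this item is itself a $v$-mixture.

The final total weight $\Omega$ satisfies $1\le\Omega\le15A(J+1)$. Since $V_*\ge\rho$, we also have
$$\sum_{\text{items}}\frac\omega V\le\frac{15A(J+1)}\rho .$$

Let $Q_v$ be the total contribution divided by $\Omega$. It has mass one. It equals $(\pi_0/\Omega)(B_\tau+O_\tau(v))^{\otimes k}$ plus a $v$-mixture. This proves (b) with $\pi=\pi_0/\Omega$, and (c) follows from the table.

For (a), observe that
$$Q_v\le\frac1\Omega\sum_{\text{items}}\omega\,(\nu+B_V/V)^{\otimes k}.$$
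The right-hand side does not depend on $v$, and its mass is at most $1+2^k\cdot15A(J+1)/\rho$. Normalizing it gives $Q$. ∎

### 3.2 A Chain of Hidden Directions

Next we build a function that forces the algorithm to learn many sign vectors, one after another. Fix three scalar functions:

- a smooth nondecreasing $\Psi$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$;
- a smooth odd $h$, with $h(z)=z$ on $[-2,2]$, $|h|\le3$, $0\le h'\le1$ and $h''$ bounded;
- $\chi(z)=\frac12(|z|-1)_+^2$.

Split $x$ into $2M$ blocks $x^1,\dots,x^{2M}\in\mathbb R^b$, and apply $h$ coordinate-wise. For $v^1,\dots,v^{2M}\in\{-1,1\}^b$, put $y_0=1$ and $y_i(x)=\langle v^i,h(x^i)\rangle/b$. Define
$$f(x)=\sum_{i,j}\chi(x^i_j)-b\sum_{i=1}^{2M}\Psi(y_{i-1})(y_i+3).\tag{3.4}$$

**Lemma 3.4.** *The function $f$ is $L_0$-smooth for an absolute constant $L_0\ge1$, and $f(0)-\inf f\le12Mb$. If $y_i(x)<1/2$ for some $i$, then $\|\nabla f(x)\|^2>b/8$.*

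*Proof of Lemma 3.4.* As a function of $y\in[-3,3]^{2M}$, the second sum in (3.4) has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The $y_i$ depend on disjoint blocks, with $\|\nabla y_i\|^2\le1/b$ and $\|\nabla^2y_i\|\le\|h''\|_\infty/b$. The chain rule gives the smoothness claim. The gap bound follows from $f(0)\le0$ and $f\ge-12Mb$.

Take the first $i$ with $y_i<1/2$, and write $z_j=v^i_jx^i_j$. Then $y_i$ is the average of the values $h(z_j)$. If a fraction $\theta$ of the $z_j$ are at most 1, then $y_i\ge1-4\theta$, so $\theta>1/8$. For each of these coordinates, $\Psi(y_{i-1})=1$ and $\Psi'\ge0$ give
$$v^i_j\,\frac{\partial f}{\partial x^i_j}\le\chi'(z_j)-h'(z_j)\le-1.\qquad∎$$

### 3.3 Proof of the Lower Bound

*Proof of Theorem 3.1.* Set
$$M=\lfloor n/(108L_0)\rfloor,\quad b=\lceil2000\ln T\rceil,\quad D=\lceil T/M\rceil,\quad\rho=b^{k+2}T/M.$$
For $T\ge C$, Lemma 3.2 applies, and $(1+Cb^{k+1}/\rho)^D\le e$. Consider
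$$F(x)=\frac{9\epsilon^2L_0}{bL}\,f\Big(\frac{\sqrt b\,L}{3L_0\epsilon}\,x\Big).\tag{3.5}$$
By Lemma 3.4, $F$ satisfies Assumption 1.1. Its gradients are those of $f$ multiplied by $3\epsilon/\sqrt b$. We may therefore work with $f$ and the accuracy $\sqrt b/3$. Draw the $v^i$ independently and uniformly. Append $d_0=\lceil p\rceil+1$ coordinates on which $f$ does not depend.

*The oracle.* Let $t_0=1$. For $i\ge1$, let $t_i$ be the first $t\le T+1$ such that $y_j(x_t)>1/4$ for some $j\ge i$, or $\infty$ if there is none. The *index* of round $t$ is the smallest $i\in\{1,\dots,2M\}$ with $t<t_i$, or $2M$ if there is none.

In a round of index $i$, the oracle draws an admissible law from the mixture $Q_{v^i}$. By Lemma 3.2(b), it can begin this draw by tossing an independent coin of bias $\pi$, and choose $B_\tau+O_\tau(v^i)$ on heads. For each of $k$ independent samples $Z$ from the chosen law, it returns
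$$g=\nabla f(x)-\nabla_x\Big[\Psi(y_{i-1}(x))\,\langle bZ-v^i,h(x^i)\rangle\Big]+b\|Z\|\,G.\tag{3.6}$$
Here $G$ is a fresh standard Gaussian vector in the appended coordinates.

*The assumptions hold.* Since $\mathbb E[bZ]=v^i$, the gradient (3.6) is unbiased. Its middle term has norm at most $Cb\|Z\|$. If the chosen law has scale $s$, it follows that $\sigma_t\le Cbs$.

A ball of radius $a$ has standard Gaussian measure at most $a^{d_0}$ in $\mathbb R^{d_0}$. Hence, for every $y$ and $a>0$,
$$\mathbb P_t[\|g-y\|<a]\le\mathbb E_t\min\Big\{1,\Big(\frac a{b\|Z\|}\Big)^{d_0}\Big\}\le\Big(\frac a{bs}\Big)^p\int_0^1u^{-p/d_0}\,du .$$
The integral is finite. This proves Assumption 1.3 with a constant $K$ that depends only on $p$.

*Each block takes more than $D$ rounds.* Fix $i\le M$. In a round $t<t_i$, the index is
$$i'=1+\max\{j<i:\ y_j(x_s)>1/4\text{ for some }s\le t\}.$$
The terms of the second sum in (3.4) beyond the $i'$th then have zero gradient. Apart from its Gaussian part, (3.6) is the gradient of (3.4) with these terms deleted and $v^{i'}$ replaced by $bZ$.

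Consider an auxiliary game that always uses this rule for the index and the response. Stop it at the query that follows the $D$th round of index $i$, or at $x_{T+1}$ if that comes first. Let $E$ be the event that one of its queries has $y_j>1/4$ for some $j\ge i$. Under the natural coupling, the two games give the same responses before round $t_i$. So $t_i\le\min\{t_{i-1}+D,T+1\}$ implies $E$.

In the auxiliary game, the vectors $v^i,\dots,v^{2M}$ influence the queries only through $D$ independent tuples with law $Q_{v^i}$, which can be drawn in advance. Suppose these tuples had law $Q$ instead. The queries would then be independent of those vectors, and Hoeffding's inequality would give $\mathbb P[y_j>1/4]\le e^{-b/288}$ for each query and each $j\ge i$. By Lemma 3.2(a), returning to $Q_{v^i}$ multiplies probabilities by at most $e$. Thus
$$\mathbb P[E]\le2eM(T+1)e^{-b/288}\le\frac1{10M}.$$

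With probability at least $9/10$, every $i\le M$ therefore has $t_i=\infty$ or $t_i>t_{i-1}+D$. Since $MD\ge T$, this forces $t_M=\infty$. In particular,
$$y_j(x_{T+1})\le1/4\qquad\text{for all }j\ge M.\tag{3.7}$$
By Lemma 3.4, the output then has $\|\nabla f\|>\sqrt b/3$.

*The effective horizon is large.* By Lemma 3.2(c), $T\pi\ge T^{1/q}b^{-C}\ge40$ for $T\ge C$. By Chebyshev's inequality, at least $T\pi/2$ coins land heads with probability at least $9/10$. We can therefore fix the $v^i$ and the coins so that there are at least $T\pi/2$ heads and (3.7) has conditional probability at least $4/5$.

On heads, $\sigma_t\le Cb\tau$ whatever point is queried. Using Lemma 3.2(c) again,
$$N_T\ge\frac{T\pi}2\Big(\frac c{\sqrt b\,\tau}\Big)^q\ge b^{-C}\,T\rho^{\gamma-1}\ge\frac{M^{1-\gamma}T^\gamma}{(\ln T)^C}.\tag{3.8}$$
Since $M\ge cn$, the proof is complete. ∎

### 3.4 Summary

Every algorithm pays the price $(T/n)^\gamma$, up to logarithms, on each of about $n$ links of a chain. The use of a chain follows Carmon et al. (2020) and Arjevani et al. (2023). Hiding a mean in rare outliers goes back to Bahadur and Savage (1956). Matching mixtures through polynomials is a standard device in statistics (Lepski et al., 1999). The additional ingredient here is the multi-scale construction of Section 3.1, in which every component keeps exactly the same mean and stays spread out.

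## 4 Adaptation to Changing Noise under the PL Condition

Zhuang (2022) also studies adaptation to noise for functions satisfying the PL condition
$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*).$$
Let $\kappa=L/\mu$. The goal is now $F(x_{T+1})-F^*\le\zeta$, where $\zeta\le\Delta$. We define $N_T$ with $\epsilon=\sqrt{2\mu\zeta}$.

**Theorem 4.1.** *Consider functions that also satisfy the PL condition.*

*(a) Let $\tilde n=\kappa\ln(e\Delta/\zeta)$. If $N_T\ge C\Lambda^4\tilde n\,(T/\tilde n)^\gamma$, then Algorithm 2.2 reaches the goal with probability at least $1-\delta$.*

*(b) Let $T\ge\kappa\ge C$ and $\Delta\ge384\zeta$, and let $K$ be as in Theorem 3.1. Every algorithm misses the goal with probability at least $4/5$ on some instance with $N_T\ge\kappa(T/\kappa)^\gamma/(\ln T)^C$.*

For lower bounds under PL-type conditions without changing noise, see Yue et al. (2023) and Masiha et al. (2026). Our contribution here is the factor $(T/\kappa)^\gamma$.

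*Proof of Theorem 4.1.* (a) By (2.3), each step decreases $F$ by at least $\frac2{35\kappa}\max\{F-F^*,\zeta\}$. There are thus at most $C\tilde n$ steps. The initial ratio $r/\epsilon$ is $\sqrt{\kappa\Delta/\zeta}$, so there are also at most $C\tilde n$ calls. The rest of the proof of Theorem 2.1 is unchanged, and $\|\nabla F\|\le\epsilon$ implies $F-F^*\le\zeta$.

(b) We show that $f$ itself satisfies a PL inequality. Let $\psi=\chi-h$. Its derivative is negative on $(-\infty,2)$ and positive on $(2,\infty)$, with $|\psi'(z)|\ge|z-2|/4$. Since $\psi'$ is Lipschitz, $\psi(z)-\psi(2)\le C\psi'(z)^2$.

Let
$$\tilde f(x)=\sum_{i,j}\psi(v^i_jx^i_j)-6Mb,$$
which is (3.4) with $\Psi$ replaced by 1. Then $0\le f-\tilde f\le12Mb$ and $\|\nabla f-\nabla\tilde f\|^2\le CMb$. Wherever all $y_i\ge1/2$, the two functions have the same value and gradient. This includes the minimizer of $\tilde f$, so they share their minimum $f^*$.

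At all other points, $\|\nabla f\|^2>b/8$. Combining this with $\tilde f-f^*\le C\|\nabla\tilde f\|^2$ gives
$$f-f^*\le C_2M\,\|\nabla f\|^2$$
everywhere, for an absolute constant $C_2\ge1$.

Under (3.7), each of the last $M$ blocks has more than $b/8$ coordinates with $v^i_jx^i_j\le1$. Since $\psi(1)-\psi(2)=1/2$, the output has $f-f^*\ge Mb/16$.

Now run the proof of Theorem 3.1 with $M=\lfloor\kappa/(2C_2L_0)\rfloor$. In (3.5), replace $\epsilon$ by $\epsilon'$, where $(\epsilon')^2=32L\zeta/(9L_0M)$. The resulting $F$ is $L$-smooth and $\mu$-PL. Its initial gap is at most $384\zeta$, and under (3.7) its final gap is at least $2\zeta$. Since $\epsilon'$ is within a constant factor of $\epsilon$, (3.8) gives the claimed effective horizon. ∎

## 5 Conclusions

We determined, up to logarithmic factors, the cost of adapting to arbitrarily changing gradient noise, both for smooth non-convex functions and under the PL condition. Its exponent depends on the number of gradients per round and the spread of the noise only through $(k-1)p$. The second gradient drawn by SGDOL is dispensable for constant noise. For changing noise, it can make the difference between the largest possible price and a polylogarithmic one.

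**Limitations.** Our bounds do not determine the logarithmic factors. The algorithm adapts to the noise levels, but it needs $L$, $\Delta$, $\alpha$, $p$ and $K$. The lower bound uses skewed noise whose distribution depends on past queries, so it does not apply to Gaussian or symmetric noise.
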